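# A Short Proof of Learnability for Restricted Boltzmann Machines with Sparse Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Restricted Boltzmann Machine (RBM) is a graphical model in which every edge joins an observed variable to a latent one. Bresler and Buhai showed that the dependence graph of the $n$ observed variables can be learned in time $\tilde O(n^{2^s+1})$, provided that each neighborhood in this graph touches at most $s$ latent variables. Their theorem rests on a structural result: dependence on a set of neighbors is already visible on $2^s$ of them. We derive this result from one product expansion and the triangle inequality. Applying it to all the undiscovered neighbors at once also removes the need for the mutual information bound of Hamilton, Koehler, and Moitra. This gives a complete proof of the learning theorem that quotes only Hoeffding's inequality. The bounds improve along the way: the loss in the structural result depends only on $s$, and the running time becomes $\tilde O(n^{2^s})$.

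## 1 Introduction

### 1.1 Background

A *Markov Random Field* (MRF) records the conditional dependencies of a distribution in a graph, and structure learning is the task of recovering this graph from samples. Latent variables make the task harder, because summing them out creates interactions of high order. In a *Restricted Boltzmann Machine* (RBM) whose latent variables have degree at most $d$, the observed variables form an MRF of order at most $d$. General algorithms learn such an MRF in time $\tilde O(n^d)$ [8, 10], where $\tilde O$ hides logarithms and factors independent of $n$. Faster algorithms are known for ferromagnetic RBMs [3] and for RBMs with weights of small norm [6].

Bresler and Buhai [2] considered the parameter $s$, the largest number of latent variables adjacent to a single MRF neighborhood. They proved that the greedy method of [1, 8] can restrict its search to sets of size $2^s$, which gives running time $\tilde O(n^{2^s+1})$. Their analysis uses a proxy $\nu$ for conditional mutual information and has five stages:

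1. A partition function calculation writes $\nu$, at a fixed assignment, in terms of a sum of $2^s$ products [2, Lemmas 7 and 13–15].
2. An induction on the number of products shows that a factor can be dropped from such a sum at bounded cost [2, Lemma 16].
3. This step is iterated on blocks of factors, and the number of iterations is estimated [2, Lemmas 8 and 9].
4. A pigeonhole argument reconciles the subsets obtained at different assignments [2, Lemma 10].
5. A set to which this reduction can be applied is supplied by [8, Theorem 4.6], which is proved through a two-player guessing game.

This leads to the question that we address:

> *Is there a direct reason why few latent variables force dependence to appear at low order?*

### 1.2 Contributions

We give self-contained proofs of the structural result and the learning theorem of [2]. Our Theorems 4, 5, and 6 imply the theorems with the same numbers in [2], including their constants. We do not revisit the separate results of [2] on prediction error.

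The first four stages above are replaced by the expansion in Section 4. The random variables in this expansion are the same for all assignments, so there are no subsets to reconcile. The fifth stage is replaced by the observation that a variable depends noticeably on all of its undiscovered neighbors *taken together*, which can be read off from one Fourier coefficient.

The shorter argument also gives better bounds. In the structural result, the loss of $4^{2^s}d^{2^s(2^s+2)}$ becomes $4^{2^s-1}$, and the subset size $2^s$ becomes $2^s-1$. The latter saves a factor of $n$ in the running time.

Several ideas come from earlier work. Eliminating a component of a mixture by subtracting its mean is the inductive step in [2, Lemma 16], and before that in the identifiability lemma of Chen and Moitra [4, Lemma 5.5]. Kwon et al. [11] and Feng et al. [5] use recursions of this kind to control the total variation distance between mixtures of product distributions. Gordon and Schulman [7] prove a related statement about ranks. Our expansion, a multilinear analogue of Newton interpolation, is a closed form for such an elimination. The simplification comes from fixing the order of elimination in advance and expanding the indicator of an assignment, so that the mixture weights never appear.

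The maximal monomial argument in the proof of Theorem 5 is adapted from Klivans and Meka [10]. The algorithm, and the plan of analyzing it with a bounded potential, are those of [1, 8, 2].

### 1.3 Overview of structural result

**Theorem 1** (Informal version of Theorem 4). *If $X_u$ depends on a set $I$ of its MRF neighbors given $X_S$, then it depends comparably on fewer than $2^s$ of them. Measured by $\nu$, the loss is a function of $s$ alone.*

Suppose first that there is a single latent variable, and that $X_i$ has mean $a_i$ or $b_i$ according to its value. The product $(X_1-a_1)(X_2-b_2)$ has conditional mean zero in both cases, since its factors are conditionally independent and one of them is centered. It is therefore uncorrelated with every function of the other observed variables.

With $s$ latent variables, the same holds for a product of $2^s$ or more factors, as long as each latent configuration centers one of them. We expand the indicator of an assignment to $X_I$ into products whose first factor is centered for the first configuration, whose second factor is centered for the second, and so on. The long products contribute nothing to the covariance with $X_u$. Each of the others involves fewer than $2^s$ variables.

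## 2 Preliminaries and notation

We write $[n]=\{1,\dots,n\}$ and $\chi_A(x)=\prod_{i\in A}x_i$. Logarithms are natural.

**Definition 2.** An *RBM* with observed variables $X\in\{-1,1\}^n$ and latent variables $Y\in\{-1,1\}^m$ is a distribution
$$\mathbb P(X=x,Y=y)\propto\exp(x^TJy+h^Tx+g^Ty).$$
The variables $X_i$ and $Y_j$ are *adjacent* if $J_{i,j}\ne0$.

Given $Y$, the observed variables are independent, and $X_i$ has mean $\tanh(h_i+\sum_jJ_{i,j}Y_j)$. Summing out $Y$ gives $\mathbb P(X=x)\propto e^{f(x)}$, where
$$f(x)=h^Tx+\sum_{j=1}^m\log\Big(2\cosh\Big(g_j+\sum_iJ_{i,j}x_i\Big)\Big)=\sum_{A\subseteq[n]}\hat f(A)\chi_A(x).$$
The *MRF neighborhood* $N(u)$ consists of the $i\ne u$ such that $\hat f(A)\neq0$ for some $A$ containing $u$ and $i$. The parameters are those of [2]:

- $d$ is the largest degree of a latent variable, and $D=\max_u|N(u)|$.
- $\alpha$ is the smallest non-zero $|\hat f(A)|$, and $\gamma=\max_u\sum_{A\ni u}|\hat f(A)|$.
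- $s$ is the maximum over $u$ of the number of latent variables adjacent to some member of $N(u)$.

We exclude the trivial case in which all neighborhoods are empty. Thus $s,D\ge1$, $d\ge2$, and $\alpha\le\gamma$. Each monomial of $f$ of degree at least two is supported on the neighbors of one latent variable. Hence $f$ has degree at most $d$, and $D\le sd$.

The conditional mean of $X_u$ given the other observed variables is
$$\mathbb E[X_u\mid X_{[n]\setminus\{u\}}]=\tanh\phi(X),\qquad \phi=\sum_{A\subseteq N(u)}\hat f(A\cup\{u\})\chi_A,\qquad|\phi|\le\gamma. \tag{1}$$
In particular, each value of an observed variable has probability at least $e^{-2\gamma}/2$ given all the others, and by averaging also given any subset of the others. The chain rule then gives
$$\mathbb P(X_A=x_A\mid X_{[n]\setminus A})\ge e^{-2\gamma|A|}\,2^{-|A|}. \tag{2}$$

For disjoint sets $\{u\},I,S\subseteq[n]$, the mutual information proxy of [8, 2] is
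$$\nu_{u,I|S}=\mathbb E_{R,G}\,\mathbb E_{X_S}\big|\mathbb P(X_u=R,X_I=G\mid X_S)-\mathbb P(X_u=R\mid X_S)\,\mathbb P(X_I=G\mid X_S)\big|,$$
where $(R,G)$ is uniform on $\{-1,1\}\times\{-1,1\}^I$. Its value under the empirical distribution of the samples is denoted by $\hat\nu_{u,I|S}$. With $u$ fixed, put
$$\mu_S=\mathbb E[X_u\mid X_S],\qquad \|F\|_S=\mathbb E\,\big|\operatorname{Cov}(X_u,F\mid X_S)\big|.$$
Note that $\|\cdot\|_S$ is a seminorm on random variables.

**Lemma 3.** *For any distribution of $X$ on $\{-1,1\}^n$,*
$$2^{|I|+1}\nu_{u,I|S}=\sum_{x_I}\big\|\mathbf 1\{X_I=x_I\}\big\|_S=\mathbb E\,|\mu_{S\cup I}-\mu_S|.$$

*Proof.* The first equality follows from $\mathbf 1\{X_u=R\}=(1+RX_u)/2$. The second follows from
$$\operatorname{Cov}(X_u,\mathbf 1\{X_I=x_I\}\mid X_S)=\mathbb P(X_I=x_I\mid X_S)\,\big(\mathbb E[X_u\mid X_S,X_I=x_I]-\mu_S\big).\qquad\square$$

## 3 Learning RBMs with sparse latent variables

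The algorithm has a search size $r$ and a threshold $\tau$, and we set $L=8/\tau^2$. At an observed variable $u$ it proceeds as follows.

1. Start from $S=\emptyset$.
2. As long as $|S|\le L$ and some $I\subseteq[n]\setminus(S\cup\{u\})$ with $1\le|I|\le r$ has $\hat\nu_{u,I|S}>\tau$, add such an $I$ to $S$.
3. Go through the elements $i\in S$, deleting $i$ whenever $\hat\nu_{u,\{i\}|S\setminus\{i\}}<\tau$.
4. Output $S$.

We will show that it succeeds for every positive threshold up to
$$\tau_0=\frac{\alpha e^{-2\gamma d}}{2\,(4D)^{2^s}}.$$
The main ingredient is the following structural result, which is proved in Section 4.

**Theorem 4.** *Let $\{u\}$, $I$, and $S$ be disjoint, with $I\subseteq N(u)$. Then*
$$2^{|I|}\,\nu_{u,I|S}\le\sum_{T\subseteq I,\ |T|<2^s}4^{|T|}\,\nu_{u,T|S}. \tag{3}$$
*In particular, some $I'\subseteq I$ with $|I'|\le 2^s-1$ satisfies $\nu_{u,I'|S}\ge4^{-(2^s-1)}\,\nu_{u,I|S}$.*

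Applying (3) to the set of all missing neighbors shows that Step 2 can always make progress.

**Theorem 5.** *Let $u\notin S$, and suppose that $W=N(u)\setminus S$ is non-empty. Then some non-empty $T\subseteq W$ with $|T|\le2^s-1$ satisfies $\nu_{u,T|S}\ge2\tau_0$.*

*Proof.* By (1), $\mu_{S\cup W}=\tanh\phi$. Since $\mu_S$ is a conditional average of this, $\mu_S=\tanh\psi$ for a function $\psi$ of $X_S$ with $|\psi|\le\gamma$. On $[-\gamma,\gamma]$ we have $\tanh'\ge e^{-2\gamma}$, so Lemma 3 gives
$$2^{|W|+1}\nu_{u,W|S}\ge e^{-2\gamma}\,\mathbb E|\phi-\psi|.$$

Because $W\ne\emptyset$, some monomial $\chi_A$ with $A\not\subseteq S$ occurs in $\phi$. Choose such an $A$ maximal under inclusion, and note that $|A|\le d-1$. No other monomial of $\phi$, and no monomial of $\psi$, contains all the variables in $A$. Hence, for any values of the coordinates outside $A$,
$$2^{-|A|}\sum_{x_A}|\phi-\psi|\ \ge\ \Big|2^{-|A|}\sum_{x_A}(\phi-\psi)\chi_A\Big|=|\hat f(A\cup\{u\})|\ge\alpha.$$
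By (2), it follows that $\mathbb E|\phi-\psi|\ge\alpha e^{-2\gamma(d-1)}$.

Let $T$ maximize $\nu_{u,T|S}$ among the subsets of $W$ of size less than $2^s$. Since $W$ has at most $D^k$ subsets of size $k$, inequality (3) gives
$$\alpha e^{-2\gamma d}\le2^{|W|+1}\nu_{u,W|S}\le2\sum_{k=0}^{2^s-1}(4D)^k\,\nu_{u,T|S}\le(4D)^{2^s}\nu_{u,T|S}.$$
Finally, $T\neq\emptyset$ because $\nu_{u,\emptyset|S}=0$. $\square$

The learning guarantee now follows by the usual analysis of the greedy method, which is given in full in Appendix A.

**Theorem 6.** *Let $r\in\{2^s-1,2^s\}$, $0<\tau\le\tau_0$, and $0<\omega<1$. Given*
$$M\ge\frac8{\tau^2}\Big(2^L+L\log n+\log(1/\omega)\Big) \tag{4}$$
*independent samples of $X$, with probability at least $1-\omega$ the algorithm outputs $N(u)$ for every $u$. The $n$ runs together take time $O(MLn^{r+1})$.*

To recover Theorem 6 of [2], take $r=2^s$ and the threshold used there, which is
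$$\tau'=\frac1{(4d^{\,2^s+2})^{2^s}}\cdot\frac{\alpha^2e^{-2\gamma(d+D)}}{d^{4d}\,2^d\binom D{d-1}\gamma}.$$
We have $\tau'\le\tau_0$, because $D\le sd\le d^{\,2^s+2}$ and $\alpha\le\gamma$. The number of samples assumed in [2] is at least
$$\frac{60\cdot4^Le^{4\gamma L}}{(\tau')^2}\Big(\log 2+L\log n+\log(1/\omega)\Big),$$
which exceeds (4) term by term. Taking $r=2^s-1$ instead gives time $\tilde O(n^{2^s})$.

## 4 Proof of structural result

*Proof of Theorem 4.* At most $s$ latent variables are adjacent to $I$. Number their configurations $0,1,2,\dots$, and let $H\le 2^s-1$ be the number of the configuration that occurs. Put $b_{i,k}=\mathbb E[X_i\mid H=k]$, with $b_{i,k}=0$ if $k$ is not the number of a configuration. Given $Y$ and $X_{[n]\setminus I}$, the variables $X_i$ with $i\in I$ are independent and have means $b_{i,H}$.

For $T\subseteq I$ and $i\in I$, define
$$b_i^T=b_{i,\,|\{j\in T\,:\,j<i\}|},\qquad Z_T=\prod_{i\in T}\frac{X_i-b_i^T}2.$$
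For every $x\in\{-1,1\}^I$ we have the expansion
$$\mathbf 1\{X_I=x\}=\prod_{i\in I}\frac{1+x_iX_i}2=\sum_{T\subseteq I}\chi_T(x)\,Z_T\prod_{i\in I\setminus T}\frac{1+x_ib_i^T}2. \tag{5}$$
To check it, let $\ell$ be the largest element of $I$, and pair each $T\not\ni\ell$ with $T\cup\{\ell\}$. The two sets define the same numbers $b_i^T$, so their terms differ only in the factor indexed by $\ell$. These two factors add up to
$$\frac{1+x_\ell b_\ell^T}2+\frac{x_\ell(X_\ell-b_\ell^T)}2=\frac{1+x_\ell X_\ell}2.$$
Pulling this factor out leaves the same sum for $I\setminus\{\ell\}$, and repeating gives (5).

Apply the triangle inequality for $\|\cdot\|_S$ to (5) and sum over $x$. The factors $(1+x_ib_i^T)/2$ are non-negative and sum to $1$ over $x_i$. By Lemma 3, we obtain
$$2^{|I|+1}\nu_{u,I|S}\le\sum_{T\subseteq I}2^{|T|}\,\|Z_T\|_S. \tag{6}$$

If $|T|\ge2^s$, condition on $Y$ and $X_{[n]\setminus I}$. Some $i\in T$ has exactly $H$ predecessors in $T$, and for this $i$ we have $b_i^T=b_{i,H}$. So $Z_T$ is a product of independent factors, one of which has mean zero. Therefore $\mathbb E[Z_T\mid X_u,X_S]=0$, and $\|Z_T\|_S=0$.

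If $|T|<2^s$, we use only that $Z_T$ is a function of $X_T$ with values in $[-1,1]$. This gives
$$\|Z_T\|_S\le\sum_{x_T}\big\|\mathbf 1\{X_T=x_T\}\big\|_S=2^{|T|+1}\nu_{u,T|S}.$$

Substituting the two cases into (6) proves (3). The last assertion of the theorem follows because the sum in (3) has at most $2^{|I|}$ terms. $\square$

We remark that the size $2^s-1$ does not conflict with the example given for Lemma 17 of [2]. That construction cancels the sums indexed by small *non-empty* sets, but leaves the sum indexed by the empty set non-zero. In our setting, the empty set contributes $\nu_{u,\emptyset|S}=0$.

## References

[1] G. Bresler. Efficiently learning Ising models on arbitrary graphs. In *STOC*, 2015.

[2] G. Bresler and R.-D. Buhai. Learning restricted Boltzmann machines with sparse latent variables. In *NeurIPS*, 2020. arXiv:2006.04166.

[3] G. Bresler, F. Koehler, and A. Moitra. Learning restricted Boltzmann machines via influence maximization. In *STOC*, 2019.

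[4] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *STOC*, 2019. arXiv:1803.06521.

[5] W. Feng, Y. Fu, M. Yang, and A. Zhang. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.

[6] S. Goel, A. Klivans, and F. Koehler. From Boltzmann machines to neural networks and back again. In *NeurIPS*, 2020. arXiv:2007.12815.

[7] S. L. Gordon and L. J. Schulman. Hadamard extensions and the identification of mixtures of product distributions. arXiv:2101.11688, 2021.

[8] L. Hamilton, F. Koehler, and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. In *NeurIPS*, 2017. arXiv:1705.11107.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

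[10] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017. arXiv:1706.06274.

[11] J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. Reward-mixing MDPs with few latent contexts are learnable. In *ICML*, 2023.

## Appendix A: Proof of Theorem 6

We first bound the sampling error and then follow a run of the algorithm. We write $\hat{\mathbb P}$, $\hat{\mathbb E}$, and $\hat\mu_S$ for the empirical versions of $\mathbb P$, $\mathbb E$, and $\mu_S$. Hoeffding's inequality [9] states that, for a fixed event $B$ and $t>0$, the probability that $\hat{\mathbb P}(B)-\mathbb P(B)>t$ is at most $e^{-2Mt^2}$.

**Lemma 7.** *Assume (4). With probability at least $1-\omega$, we have $|\hat\nu_{u,I|S}-\nu_{u,I|S}|\le\tau/2$ for all disjoint $\{u\},I,S$ with $I\ne\emptyset$ and $|S|+|I|+1\le L$.*

*Proof.* There are at most $n^L2^{2^L}$ events that depend on at most $L$ coordinates. By Hoeffding's inequality and a union bound, with probability at least $1-\omega$ all of them satisfy $\hat{\mathbb P}(B)-\mathbb P(B)\le\tau/4$. In that case, the true and empirical laws of $(X_u,X_I,X_S)$ are at $\ell_1$ distance at most $\tau/2$.

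By Lemma 3,
$$2^{|I|+1}\nu_{u,I|S}=\sum_{x_I,x_S}\Big|\mathbb E\big[(X_u-\mu_S)\mathbf 1\{X_I=x_I,X_S=x_S\}\big]\Big|.$$
We pass to the empirical version in two steps. First replace $\mathbb E$ by $\hat{\mathbb E}$, keeping the function $\mu_S$. Since $|X_u-\mu_S|\le2$, the sum changes by at most $\tau$. Then replace $\mu_S$ by $\hat\mu_S$. The sum changes by at most
$$\hat{\mathbb E}|\hat\mu_S-\mu_S|=\sum_{x_S}\Big|\hat{\mathbb E}\big[(X_u-\mu_S)\mathbf 1\{X_S=x_S\}\big]\Big|\le\tau,$$
where the inequality holds because the same sum vanishes under $\mathbb E$. The total change is at most $2\tau$, and $2^{|I|+1}\ge4$. $\square$

*Proof of Theorem 6.* Assume the conclusion of Lemma 7. Since $\alpha e^{-2\gamma d}\le\gamma e^{-\gamma}\le1$, we have $\tau\le4^{-2^s}$, and hence $r+1\le1/\tau^2$. So Lemma 7 covers every test made while $|S|\le1/(4\tau^2)$.

*Step 2 finds all neighbors.* We claim that throughout this step
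$$4\tau^2|S|\le\mathbb E[\mu_S^2]\le1.$$
The upper bound always holds, and the lower bound holds for $S=\emptyset$. Suppose that the claim holds for $S$ and that $I$ is added. Lemma 7 applies, so $\nu_{u,I|S}>\tau/2$. Using $\mu_S=\mathbb E[\mu_{S\cup I}\mid X_S]$, then Jensen's inequality and Lemma 3, we get
$$\mathbb E[\mu_{S\cup I}^2]-\mathbb E[\mu_S^2]=\mathbb E\big[(\mu_{S\cup I}-\mu_S)^2\big]\ge\big(2^{|I|+1}\nu_{u,I|S}\big)^2\ge4^{|I|}\tau^2\ge4\tau^2|I|.$$
This proves the claim.

In particular, $|S|$ never exceeds $L$, so Step 2 ends only when no set passes the test. If a neighbor were still missing, Theorem 5 would give a set $T$ with $1\le|T|\le r$ and $\hat\nu_{u,T|S}\ge2\tau_0-\tau/2>\tau$. Hence $N(u)\subseteq S$ at the end of Step 2.

*Step 3 deletes exactly the non-neighbors.* Suppose that $N(u)\subseteq S$ when $i$ is examined. If $i\notin N(u)$, then $\mu_S=\mu_{S\setminus\{i\}}$ by (1), so $\nu_{u,\{i\}|S\setminus\{i\}}=0$ and $i$ is deleted. If $i\in N(u)$, then Theorem 5 applied to $S\setminus\{i\}$, for which $W=\{i\}$, gives $\nu_{u,\{i\}|S\setminus\{i\}}\ge2\tau$, and $i$ is kept. In both cases $N(u)\subseteq S$ remains true. The output is therefore $N(u)$.

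*Running time.* Keep the samples grouped by the value of $X_S$. Refining the groups by one coordinate costs $O(M)$, so by Lemma 3 we can compute $\hat\nu_{u,I|S}$ in time $O(M|I|)$. Since $\sum_{k\le r}k\binom nk\le e\,n^r$, each of the at most $L+1$ searches in Step 2 costs $O(Mn^r)$. Step 3 costs $O(M|S|^2)=O(MLn)$. Summing over $u$ gives $O(MLn^{r+1})$. $\square$
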